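# Contrastive Learning with Separate Encoders Is Identifiable Unless the Distance Has a Quadratic, Log-Cosh or Log-Cosine Component

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability proofs for distance-based contrastive learning rely on both members of a positive pair being encoded by the same map. We ask what remains true when each modality has its own encoder. For the four losses and the dissimilarity measure of Matthes, Han and Shen, we answer this for every continuous, symmetric, translation-invariant distance, which may be unknown and learned. Under a mild regularity assumption, both encoders recover the latents up to shifts and a common linear map, unless the distance splits off a one-dimensional term of type $x^2$, $\log\cosh x$ or $-\log\cos x$. On bounded convex latent spaces, each of these terms does produce non-affine optima. The ambiguity never spreads to the other factors. With several modalities, it disappears for all distances exactly when the graph of paired modalities contains an odd cycle.

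## 1 Introduction

Contrastive learning (CL) can invert the process that generated the data [2]. Matthes, Han and Shen [1] proved this for four losses, assuming that the density of positive pairs decays with a known distance $d$ between their latents. They add two learnable offsets to the dissimilarity measure, one for each member of a pair, which absorb nonuniform marginals and dependencies between factors. They treat one modality and remark that the framework extends readily to different generators.

Different generators require separate encoders, and the offsets then create a new ambiguity. Let $d(s,t)=\sum_i\log\cosh(s_i-t_i)$ on $(-1,1)^n$. This smoothed $\ell_1$ distance is covered by [1, Theorem 1]. We have

$$\log\cosh(x-y)=\log\cosh x+\log\cosh y+\log(1-\tanh x\tanh y),$$

and the offsets absorb the first two terms on the right. The representations

$$h_i(s)=\operatorname{artanh}(\rho\tanh s_i),\qquad \tilde h_i(t)=\operatorname{artanh}(\rho^{-1}\tanh t_i)\tag{1}$$

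leave the third term unchanged. They are therefore global optima of all four losses, with the true distance in the dissimilarity measure. For $\rho=1.3$, the slope of $h_i$ grows from $1.3$ at the center to about $28$ at the boundary.

For which distances can two encoders distort the latents in ways that cancel? Our contributions are the following:

- We give a necessary and sufficient condition for affine identifiability with separate encoders and a learned distance. Sufficiency holds on all open connected latent spaces, and necessity on bounded convex ones. The distance need not be additive, convex or everywhere differentiable.
- We describe the optima when the condition fails. The other factors can still be read linearly from both encoders.
- We show that an odd cycle of paired modalities restores affine identifiability for every distance, whereas bipartite pairings do not.

## 2 Related Work

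**Disentangled Representation Learning** Hyvärinen and Morioka [3] and Gresele et al. [4] identify latents from pairs up to element-wise maps, and [4] allows two generators. Both need a smooth interaction that is a sum over coordinates, together with non-degeneracy conditions. Daunhawer et al. [5] identify the content shared by two modalities up to an arbitrary invertible map.

The closest precedent for our exceptions is the study of the post-nonlinear causal model by Zhang and Hyvärinen [6]. For two scalar variables with three times differentiable densities, they list the noise laws under which cause and effect can be confused. Their list includes the Gaussian, generalized logistic and log-gamma laws. Our question concerns representations in any dimension. The main task is to show that an ambiguity forces a possibly rough, non-additive distance to split off smooth one-dimensional terms.

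**Contrastive Learning** The guarantees of [1, 2] use one encoder and a distance of known form. Rusak et al. [7] learn anisotropic weights on the sphere. For two encoders and inner-product scores, the ambiguity consists of pairs $(A,A^{-\top})$ [8], and Gupta et al. [9] give conditions under which $A$ is orthogonal.

Liu et al. [10] treat two modalities with a uniform marginal, on a sphere or on a convex body with a known norm. Their argument passes through the condition that both encoders induce the same map on the latents. Eq. (1) shows that this condition can fail once offsets are present. We require neither uniformity, convexity nor knowledge of the distance for our guarantees.

Our proof borrows three ideas. A cost taken modulo offsets defines a geometry through its mixed Hessian [11], and we study the infinitesimal symmetries of this geometry. We split them by an involution, as in the Cartan decomposition. Finally, we jointly diagonalize the slices of a fourth-order tensor, as in [12].

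## 3 Multimodal Contrastive Learning for Disentangled Representations

### 3.1 Data Generating Process

Let $\mathcal S\subseteq\mathbb R^n$ be open and connected, and put $\mathcal D=\mathcal S-\mathcal S$. A *distance* is a function $d(s,t)=\phi(s-t)$, where $\phi:\mathcal D\to[0,\infty)$ is continuous, even, and zero only at the origin. Following [1], we draw $s$ from a positive density on $\mathcal S$ and then $t\in\mathcal S$ from

$$p(t\mid s)=\frac{Q(t)}{Z(s)}e^{-\phi(s-t)},\tag{2}$$

where $Q>0$ is arbitrary and $Z(s)<\infty$ normalizes.

The observations are $x=g(s,\eta)$ and $\tilde x=\tilde g(t,\tilde\eta)$, where $g$ and $\tilde g$ are homeomorphisms onto their images. The optional private factors $\eta,\tilde\eta$ range over connected open subsets of Euclidean spaces. Given $(s,t)$, they have a positive density of the form $p(\eta\mid s)\,p(\tilde\eta\mid t)$.

### 3.2 Contrastive Learning Approaches

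We use continuous encoders $f,\tilde f$ with values in $\mathbb R^n$ and write $h=f\circ g$ and $\tilde h=\tilde f\circ\tilde g$. The dissimilarity measure is

$$\delta(z,\tilde z)=\psi(z-\tilde z)+\alpha(z)+\tilde\alpha(\tilde z).$$

The offsets $\alpha,\tilde\alpha$ are measurable, and $\psi$ is continuous on the set of differences of outputs. One may fix $\psi=\phi$, as in [1], or learn $\psi$. A learned $\psi$ need not be even or nonnegative.

Put $\Delta(x,\tilde x)=\delta(f(x),\tilde f(\tilde x))$. Let $\mathbb E_+$ average over positive pairs and $\mathbb E_-$ over independent pairs, and let $\tilde x_1,\dots,\tilde x_K$ be independent negatives. The four losses are

$$\begin{aligned}
\mathcal L_{\delta\text{-NCE}}&=\mathbb E_+\log(1+e^{\Delta})+\mathbb E_-\log(1+e^{-\Delta}),\\
\mathcal L_{\delta\text{-INCE}}&=\mathbb E\log\Big(1+\sum\nolimits_{j=1}^K e^{\Delta(x,\tilde x)-\Delta(x,\tilde x_j)}\Big),\\
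\mathcal L_{\delta\text{-SCL}}&=-2\,\mathbb E_+e^{-\Delta}+\mathbb E_-e^{-2\Delta},\\
\mathcal L_{\delta\text{-NWJ}}&=\mathbb E_+\Delta+\mathbb E_-e^{-\Delta}.
\end{aligned}$$

We assume that the chosen loss has a finite infimum. Its minimizers over all measurable $\Delta$ are given almost everywhere by

$$\Delta=-\log p(t\mid s)+\log\tilde p(t),\tag{3}$$

where $\tilde p$ is the marginal density of $t$. For $\delta$-INCE, an arbitrary function of $x$ may be added. See [1, proof of Lemma 1] and [13]; these arguments do not need $x$ and $\tilde x$ to lie in the same space.

We call an estimator *optimal* if it attains this minimum. The true latents do so with $\psi=\phi$ and suitable offsets.

### 3.3 Identifiability

Smooth means $C^\infty$. We call a continuous function *piecewise smooth* if it is smooth on an open set of full measure and has a locally integrable weak gradient. Examples are $\sum_i|u_i|^\beta$ for all $\beta>0$, polyhedral norms, and ReLU networks. All theorems below concern estimators that satisfy the following assumption.

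**Assumption 1.** At least one of the following holds:

- (a) $\phi$ and $\psi$ are piecewise smooth.
- (b) $h$ and $\tilde h$ are smooth, with invertible Jacobians with respect to $s$ and $t$.

The exceptional distances come from a single family:

$$\ell_\kappa(x)=\begin{cases}\frac4\kappa\log\cosh(\sqrt\kappa\,x/2),&\kappa>0,\\[2pt] x^2/2,&\kappa=0,\\[2pt] \frac4\kappa\log\cos(\sqrt{-\kappa}\,x/2),\quad |x|<\pi/\sqrt{-\kappa},&\kappa<0.\end{cases}$$

Up to normalization, $e^{-\ell_\kappa}$ is a Gaussian density for $\kappa=0$, a logistic density for $\kappa=2$, and a hyperbolic secant density for $\kappa=4$.

**Definition 1.** The distance has an *exceptional component* if there are linear coordinates and a $\kappa\in\mathbb R$ such that $\partial_1\phi(u)=\ell_\kappa'(u_1)$ throughout $\mathcal D$.

For convex $\mathcal S$, this means that $\phi(u)=\ell_\kappa(u_1)+\phi_1(u_2,\dots,u_n)$. Positive multiples are included, since $c\,\ell_\kappa(x)=\ell_{\kappa/c}(\sqrt c\,x)$.

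**Theorem 1 (Weak identifiability).**

*(i) If the distance has no exceptional component, then every optimal estimator satisfies*
$$h(s)=As+b,\qquad\tilde h(t)=At+\tilde b$$
*with one invertible matrix $A$. Moreover, $\psi(Au+b-\tilde b)-\phi(u)$ is affine on $\mathcal D$.*

*(ii) If the distance has an exceptional component and $\mathcal S$ is bounded and convex, then for a suitable $\psi$ there is an optimal estimator in which $h$ and $\tilde h$ are non-affine diffeomorphisms onto their images.*

The proof in [1] removes the offsets by setting $t=s$. This is unavailable here, because $h(s)-\tilde h(s)$ is unknown. Instead, we shift both representations by the same vector, which leaves the $\psi$ term unchanged. In the latent space, this motion splits into a part that moves $s$ and $t$ along the same vector field and a part that moves them along opposite fields. The first part is affine. The second exists only along exceptional components. The same argument describes the optima in general.

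**Theorem 2 (Partial identifiability).** *There are linear coordinates $u=(u_1,\dots,u_r,u_G,u_R)$, depending only on $\phi$ and $\mathcal S$, and nonzero numbers $\kappa_1,\dots,\kappa_r$ with the following properties. Any of the three groups of coordinates may be empty. On $\mathcal D$,*
$$\partial_i\phi(u)=\ell'_{\kappa_i}(u_i)\quad(i\le r),\qquad\nabla_G\phi(u)=u_G.$$
*Every optimal estimator ignores the private factors and satisfies, for some invertible $A$,*
$$\begin{aligned}Dh(s)&=A\operatorname{diag}\big(h_1'(s_1),\dots,h_r'(s_r),\,J(s_G),\,I\big),\\ D\tilde h(t)&=A\operatorname{diag}\big(\tilde h_1'(t_1),\dots,\tilde h_r'(t_r),\,\tilde J(t_G),\,I\big).\end{aligned}$$
*Here $J^{-1}$ and $\tilde J^{-1}$ are affine matrix-valued functions. Also, $1/h_i'=b_i+w_i$ and $1/\tilde h_i'=b_i-w_i$, where $b_i$ is constant and $w_i''=\kappa_iw_i$.*

After one linear map, each log-cosh or log-cosine factor is thus recovered up to an element-wise distortion. The Gaussian factors $s_G$ mix only with each other, and the remaining factors $s_R$ are recovered up to a shift.

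For generalized normal conditionals, the two encoders must agree exactly.

**Theorem 3 (Strong identifiability).** *Let $\psi(u)=\phi(u)=\sum_i(|u_i|/\sigma_i)^\beta$, with $\sigma_i>0$ and $\beta\in(0,2)\cup(2,\infty)$. Then every optimal pair of continuous encoders has $h=\tilde h$, and this map is a generalized permutation matrix followed by a shift.*

This extends [1, Theorem 2] to separate encoders and private factors. It also rules out a constant gap between the two modalities.

Finally, consider finitely many modalities, at least two, that form the vertices of a connected graph. Each has one generator and one encoder. Each edge $e$ supplies pairs according to Eq. (2), with distance $d/\tau_e$ for some $\tau_e>0$ and with its own marginal and $Q$. Each edge has its own learned $\delta$, and we minimize the sum of the losses.

**Theorem 4 (Several modalities).** *If the graph contains an odd cycle, then for every distance all optimal encoders are affine in the latents. If the graph is bipartite, $\mathcal S$ is bounded and convex, and the distance has an exceptional component, then there is an optimum at which no encoder is affine.*

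Pairing every modality with one central modality, as in [14], gives a bipartite graph. In our model, one further pairing between two outer modalities removes the non-affine optima.

## 4 Examples

### 4.1 Identifiable Distances

An exceptional component in direction $v$ forces $\phi(xv)=\ell_\kappa(x)$ for small $x$. Theorem 1(i) therefore applies to $\|u\|^\beta$ for every norm and every $\beta>0$ other than $2$. It also applies to the multivariate Student distance $c\log(1+\|u\|^2)$.

An additive distance $\sum_id_i(u_i)$ has an exceptional component only if some $d_i$ is a rescaled $\ell_\kappa$ on the whole range of $u_i$. To see this, write the condition as $\partial_v\phi(u)=\ell_\kappa'(\theta\cdot u)$ with $\theta\cdot v=1$, and choose $i$ with $\theta_iv_i\ne0$. Then $v_id_i''(u_i)=\theta_i\ell_\kappa''(\theta\cdot u)$, so either $\kappa=0$ or $\theta\cdot u=\theta_iu_i$. In both cases $d_i$ is a multiple of $\ell_\kappa(\theta_iu_i)$.

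### 4.2 Exceptional Distances

Learning $\psi$ permits stronger distortions than Eq. (1). For the log-cosh distance, the choice
$$h_i=e^{2s_i},\qquad\tilde h_i=-e^{2t_i},\qquad\psi(z)=\sum\nolimits_i\log z_i$$
is optimal on every $\mathcal S$.

For $\phi(u)=\frac12\|u\|_2^2$ and bounded $\mathcal S$, take any invertible matrix $B$ and a large constant $L$. Then
$$h_i=\log\big(L+(Bs)_i\big),\qquad\tilde h_i=-\log\big(L-(B^{-\top}t)_i\big),\qquad\psi(z)=\sum\nolimits_ie^{z_i}$$
is optimal, because $\psi(h-\tilde h)$ equals $-s\cdot t$ up to offsets. Gaussian factors can thus be entangled nonlinearly.

### 4.3 Investigation of Limitations

Symmetry of the distance cannot be dropped. Let $\psi(u)=\phi(u)=\sum_i(e^{u_i}-u_i-1)$, let $\mathcal S$ be bounded, and let $B$ be close to the identity. Then $h=\log(Be^s)$ and $\tilde h=-\log(B^{-\top}e^{-t})$ are optimal, where $\log$ and $\exp$ act element-wise. We do not classify asymmetric interactions.

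Our results concern exact population optima with known latent dimension. We report no experiments, and we make no claim about which optimum training selects or about stability near an exceptional distance.

## 5 Conclusion

Separate encoders preserve the identifiability of distance-based CL, even when the distance is learned, except along components from the family $\ell_\kappa$. Along those components the encoders can distort the latents in opposite ways, and the offsets hide the distortion. An odd cycle of paired modalities makes such opposite distortions inconsistent and restores affine identifiability.

## A Proofs of the Theorems

Derivatives of $\phi$ are taken in the sense of distributions. We use four elementary facts.

**(F1)** Let $\Phi,\Psi$ be continuous and let $Z$ be a smooth vector field. Then $Z\Phi=\Psi$ as distributions if and only if $\Phi$ has derivative $\Psi$ along every flow line of $Z$.

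**(F2)** If $t\mapsto\phi(s-t)-\phi(s'-t)$ has the same value at $t=s$ and $t=s'$, then $2\phi(s-s')=0$, so $s=s'$.

**(F3)** A trilinear form that is symmetric in its first two arguments and skew in its last two is zero.

**(F4)** Let $X_c(s)=M_cs+b_c$ be commuting vector fields, linear in $c$, whose values at some point $s_0$ span the space. If all $M_c$ are skew for one inner product, then all $M_c$ vanish. Indeed, commutation means $M_cX_{c'}=M_{c'}X_c$, so (F3) applies to $\langle M_cX_{c'}(s_0),X_{c''}(s_0)\rangle$.

**Lemma 1.** *In an optimal estimator, $h$ and $\tilde h$ do not depend on the private factors, are homeomorphisms from $\mathcal S$ onto open sets, and satisfy*
$$\psi\big(h(s)-\tilde h(t)\big)=\phi(s-t)+a(s)+\tilde a(t)\qquad(s,t\in\mathcal S)\tag{S1}$$
*with continuous $a,\tilde a$. Conversely, every continuous solution of (S1) is optimal for suitable offsets.*

*Proof.* By Eqs. (2) and (3), the function $\psi(h(s,\eta)-\tilde h(t,\tilde\eta))-\phi(s-t)$ is almost everywhere a function of $(s,\eta)$ plus a function of $(t,\tilde\eta)$. Its mixed second differences therefore vanish almost everywhere, and by continuity everywhere. So it is such a sum everywhere, with continuous summands.

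If $h(s,\eta)=h(s',\eta')$, then $\phi(s-t)-\phi(s'-t)$ is constant in $t$, and (F2) gives $s=s'$. By invariance of domain, $h(\cdot,\eta)$ is a homeomorphism onto an open set. For $\eta'$ near $\eta$, it follows that $h(s,\eta')=h(s',\eta)$ for some $s'$, and again $s'=s$. Thus $h(s,\cdot)$ is locally constant, and hence constant. The same argument applies to $\tilde h$.

Conversely, (S1) and (F2) make $h$ and $\tilde h$ injective. Eq. (3) then holds with $\alpha\circ h=\log Z-a$ and $\tilde\alpha\circ\tilde h=\log(\tilde p/Q)-\tilde a$. ∎

**Lemma 2.** *Under Assumption 1, the maps $h,\tilde h$ in (S1) are diffeomorphisms onto their images, and $a,\tilde a$ are smooth.*

*Proof.* In case (b), the first claim follows from injectivity. In case (a), fix $s$. Let $T$ be the set of $t$ such that $\phi$ is smooth near $s-t$ and $\psi$ is smooth near $h(s)-\tilde h(t)$. By Lemma 1, $T$ is open and dense in $\mathcal S$.

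We claim that the gradients $\nabla\psi(h(s)-\tilde h(t))$, $t\in T$, lie in no affine hyperplane. Otherwise, for some $v\neq0$, the derivative $\partial_v\psi$ is constant on a dense subset of $h(s)-\tilde h(\mathcal S)$. It is then constant at all smooth points of this open set, so the weak derivative is constant there. Put $s'=h^{-1}(h(s)+\epsilon v)$ for small $\epsilon\neq0$. By (S1), $\phi(s'-t)-\phi(s-t)$ is constant for $t$ in a fixed small ball around $s$. This ball contains $s'$, which contradicts (F2). Taking $s'=s+\epsilon v$ proves the same claim for the gradients $\nabla\phi(s-t)$.

We can therefore choose $t_0,\dots,t_N\in T$ such that the maps
$$\Gamma=\big(\phi(\cdot-t_j)-\phi(\cdot-t_0)\big)_j,\qquad\hat\Gamma=\big(\psi(\cdot-\tilde h(t_j))-\psi(\cdot-\tilde h(t_0))\big)_j$$
are smooth immersions near $s$ and $h(s)$, respectively. By (S1), $\hat\Gamma\circ h-\Gamma$ is constant. Immersions have smooth local left inverses, so $h$ and $h^{-1}$ are smooth. The argument for $\tilde h$ is the same.

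In both cases, integrate (S1) in $t$ against a test function of integral one, and substitute $w=\tilde h(t)$ on the left. The terms with $\phi$ and $\psi$ become convolutions with test functions, evaluated at $s$ and $h(s)$. Hence $a$ is smooth, and likewise $\tilde a$. ∎

We now linearize (S1). For $c\in\mathbb R^n$, define vector fields on $\mathcal S$ by
$$X_c=(Dh)^{-1}c,\qquad Y_c=(D\tilde h)^{-1}c,\qquad U_c=\tfrac12(X_c+Y_c),\qquad W_c=\tfrac12(X_c-Y_c).$$
The fields $X_c$ commute with each other. When $s$ follows $X_c$ and $t$ follows $Y_c$, the difference $h(s)-\tilde h(t)$ stays constant. By (F1),
$$\nabla\phi(s-t)\cdot\big(X_c(s)-Y_c(t)\big)=-X_ca(s)-Y_c\tilde a(t).$$
Exchange $s$ and $t$, and use that $\nabla\phi$ is odd. Half the sum and half the difference of the two equations are
$$\nabla\phi(s-t)\cdot\big(U_c(s)-U_c(t)\big)=E_c(s)+E_c(t),\tag{S2}$$
$$\nabla\phi(s-t)\cdot\big(W_c(s)+W_c(t)\big)=F_c(s)-F_c(t),\tag{S3}$$
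where $E_c=-\frac12(X_ca+Y_c\tilde a)$ and $F_c=\frac12(Y_c\tilde a-X_ca)$.

The flow of $(U_c,U_c)$ preserves the diagonal $s=t$, on which $d$ vanishes. By (F1), $E_c=0$. Therefore the local flow of $U_c$ preserves $d$, and
$$F_c=-X_ca.\tag{S4}$$

**Lemma 3.** *The fields $U_c$ are affine, and their linear parts are all skew for one inner product.*

*Proof.* Let $\mathcal F$ be the finite-dimensional space of functions spanned by the entries of all $DU_c$. Choose a finite set $T\subset\mathcal S$ such that $\|q\|=\max_T|q|$ is a norm on $\mathcal F$. Choose $\varepsilon>0$ and $\Lambda$ such that the closed $\varepsilon$-balls around $T$ lie in $\mathcal S$, and $|\nabla q|\le\Lambda\|q\|$ on these balls for all $q\in\mathcal F$. Decrease $\varepsilon$ so that $\Lambda\varepsilon<1$.

Fix $0<\gamma<\min_{|u|=\varepsilon}\phi(u)$, and let $\mathcal K=\{u:|u|\le\varepsilon,\ \phi(u)\le\gamma\}$. This is a compact symmetric neighborhood of $0$ inside the open $\varepsilon$-ball. Hence $N(\nu)=\max_{u\in\mathcal K}\nu\cdot u$ is a norm.

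Let $u$ attain this maximum for some $\nu$, and let $t\in T$. Move $t+u$ and $t$ along $U_c$. Their difference stays in $\mathcal K$ for small positive and negative times, so
$$\nu\cdot\big(U_c(t+u)-U_c(t)\big)=0.$$
By Rolle's theorem, the function $q=\nu\cdot DU_c(\cdot)u\in\mathcal F$ has a zero on the segment from $t$ to $t+u$. Thus $|q(t)|\le\Lambda\varepsilon\|q\|$ for every $t\in T$, which gives $q=0$.

For almost every $\nu$, the maximizer is $u=\nabla N(\nu)$. So for every $s$ and $c$, we have $\nabla N(\nu)\cdot DU_c(s)^\top\nu=0$ for almost all $\nu$. By (F1), the matrices $\exp(\tau DU_c(s)^\top)$ preserve $N$. The transposes of the linear isometries of $N$ form a compact group, which preserves an inner product $\langle\cdot,\cdot\rangle$. Every $DU_c(s)$ is skew for it. Applying (F3) to $\langle D^2U_c(s)(v,v'),v''\rangle$ gives $D^2U_c=0$. ∎

The next lemma is the main step. Let $\mathcal P$ be the space of *all* smooth pairs $(W,F)$ on $\mathcal S$ that satisfy (S3). Let $V$ be the span of all values of all these fields $W$, and let $m=\dim V$. These objects depend only on $\phi$ and $\mathcal S$.

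**Lemma 4.** *There are linear coordinates $(u_1,\dots,u_r,u_G,u_R)$ with $V=\{u_R=0\}$, and numbers $\kappa_1,\dots,\kappa_m$ that are nonzero exactly for $i\le r$, such that:*

1. *$\partial_i\phi=\ell'_{\kappa_i}(u_i)$ on $\mathcal D$ for all $i\le m$.*
2. *Every $(W,F)\in\mathcal P$ satisfies $\nabla F=2W$ and*
$$W(s)=\big(w_1(s_1),\dots,w_r(s_r),\ \Sigma s_G+b,\ 0\big),$$
*where $w_i''=\kappa_iw_i$ and $\Sigma$ is a symmetric matrix.*

*Proof.* We may assume $m\ge1$. Substituting $s=y+u/2$ and $t=y-u/2$ in (S3) gives
$$\nabla\phi(u)\cdot\big(W(y+\tfrac u2)+W(y-\tfrac u2)\big)=F(y+\tfrac u2)-F(y-\tfrac u2).\tag{S5}$$
After testing in $u$, both sides are continuous in $y$. Hence (S5) holds for each fixed $y$, as an identity of distributions on $\{u:y\pm u/2\in\mathcal S\}$.

**Part 1 (smoothness along $V$).** Choose $(W^j,F^j)\in\mathcal P$ and $y_j\in\mathcal S$ such that the vectors $W^j(y_j)$, $j\le m$, form a basis of $V$. For small $u$, the vectors $W^j(y_j+u/2)+W^j(y_j-u/2)$ also form a basis of $V$. Solving the corresponding $m$ equations (S5) shows that $\partial_v\phi$ is smooth near $0\in\mathbb R^n$ for every $v\in V$. By (F1), the restriction $\phi_V=\phi|_V$ is smooth near $0$. Let $H$ be its Hessian.

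**Part 2 (non-degeneracy).** Let $\sigma^j_\epsilon$ be the local flow of $W^j$. It preserves $y_j+V$. By (S3) and (F1), for $s,t\in y_j+V$ near $y_j$, the difference
$$\phi_V(\sigma^j_\epsilon s-\sigma^j_{-\epsilon}t)-\phi_V(s-t)$$
is a function of $s$ plus a function of $t$. Taking mixed derivatives shows that $H$ has the same rank at $u$ and at
$$T^j_\epsilon(u)=\sigma^j_\epsilon(y_j+u/2)-\sigma^j_{-\epsilon}(y_j-u/2)$$
for small $u\in V$ and small $\epsilon$.

The map $(\epsilon_1,\dots,\epsilon_m)\mapsto T^1_{\epsilon_1}\circ\dots\circ T^m_{\epsilon_m}(0)$ has partial derivatives $2W^j(y_j)$ at the origin. Its image therefore contains a neighborhood of $0$ in $V$. So $H$ has constant rank near $0$, say $m-k$.

By the constant rank theorem, the set $\{\nabla\phi_V=0\}$ is a $k$-dimensional manifold near $0$. The function $\phi$ is locally constant on it and vanishes at $0$. Since $\phi$ has no other zero, $k=0$. As $0$ is a minimum, $H(0)$ is positive definite.

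**Part 3 (Taylor expansion).** Consider the bilinear form $(u,v)\mapsto\partial_u\partial_v\phi(0)$ on $\mathbb R^n\times V$, and let $R$ be its left kernel. By Part 2, $\mathbb R^n=V\oplus R$. Choose coordinates adapted to this sum with $H(0)=I$. For $i\le m$, the function $\partial_i\phi$ is odd, so $\partial_i\phi(u)=u_i+O(|u|^3)$.

The first-order terms of (S5) now give $\nabla F=2W$ on $\mathcal S$. In particular, $F$ and $W$ have zero derivative along $R$. By the formulas from Part 1, so does $\partial_i\phi$ near $0$. With the symmetric tensor $C=D^4\phi_V(0)$, we obtain
$$\partial_i\phi(u)=u_i+\tfrac16\sum_{j,k,l\le m}C_{ijkl}u_ju_ku_l+O(|u|^5).$$
For $u\in V$, the third-order terms of (S5) are
$$\tfrac18\partial_u^3F+\tfrac16C(u,u,u,\nabla F)=\tfrac1{24}\partial_u^3F.$$
Polarizing in $u$ gives
$$\partial_j\partial_kW=-2C_{jk}W\qquad(j,k\le m),\tag{S6}$$
where $C_{jk}$ is the symmetric matrix $(C_{jkil})_{i,l\le m}$.

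**Part 4 (diagonalization).** Computing $\partial_j\partial_k\partial_p\partial_qW$ from (S6) in two orders gives $C_{jk}C_{pq}W=C_{pq}C_{jk}W$. The values of the fields $W$ span $V$, so the matrices $C_{jk}$ commute. Pass to an orthonormal basis of $V$ that diagonalizes them all. Then $C_{jkil}=0$ whenever $i\ne l$. Since $C$ is fully symmetric, only the entries $C_{iiii}=:-\kappa_i/2$ can be nonzero. Order the coordinates so that the nonzero $\kappa_i$ come first.

Eq. (S6) now says that $\partial_i^2W_i=\kappa_iW_i$ and that all other second derivatives of $W_i$ vanish. For $j\ne i$, it follows that
$$\kappa_i\partial_jW_i=\partial_i(\partial_i\partial_jW_i)=0.$$
Also $\partial_jW_i=\partial_iW_j$, because $W$ is a gradient. This proves statement 2 locally. The formulas are real analytic and $\mathcal S$ is connected, so the same formula holds throughout $\mathcal S$. We use it to extend $W$ and $F$ to $\mathbb R^n$.

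**Part 5 (the distance on all of $\mathcal D$).** Put $\chi_i(x)=\cosh(\sqrt{\kappa_i}\,x/2)$, which is a cosine if $\kappa_i<0$, and put $\zeta_i(x)=\int_0^x\chi_i$. Statement 2 gives
$$W_i(y+\tfrac u2)+W_i(y-\tfrac u2)=2\chi_i(u_i)W_i(y).$$
Integrating $\nabla F=2W$ along the segment between these two points gives
$$F(y+\tfrac u2)-F(y-\tfrac u2)=2\sum_{i\le m}\zeta_i(u_i)W_i(y).$$
Hence (S5) becomes
$$\sum_{i\le m}W_i(y)\big(\chi_i(u_i)\,\partial_i\phi(u)-\zeta_i(u_i)\big)=0.$$
Near any given point of $\mathcal D$, this holds for all $y$ in a nonempty open set. By analyticity, the values of the fields $W$ on that set span $V$. Thus $\chi_i(u_i)\,\partial_i\phi=\zeta_i(u_i)$ on $\mathcal D$.

If $\chi_i(u_i)$ vanished at a point of $\mathcal D$, integration along the $i$-th coordinate would make $\phi$ unbounded near that point. So it never vanishes. Since $\mathcal D$ is connected and contains $0$, the coordinate $u_i$ stays in the domain of $\ell_{\kappa_i}$. Statement 1 follows from $\zeta_i/\chi_i=\ell'_{\kappa_i}$. ∎

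From now on, we use the coordinates of Lemma 4.

**Lemma 5.** *The linear part of each $U_c$ has the form $\operatorname{diag}(0,\dots,0,M_G,M_R)$, with $M_G^\top=-M_G$.*

*Proof.* Write $U=U_c$, let $M$ be its linear part, and let $(W,F)\in\mathcal P$. On $\mathcal S\times\mathcal S$, the field $(U,U)$ annihilates $d$, while $(W,-W)$ maps $d$ to $F(s)-F(t)$. Taking their commutator shows that $([U,W],UF)\in\mathcal P$. Thus $[U,W]=(DW)U-MW$ takes values in $V$. So does $(DW)U$, and therefore $MV\subseteq V$.

The flow of $U$ preserves $d$, so $\phi(e^{\tau M}u)=\phi(u)$ for small $\tau$ and $u$. Consequently, $e^{\tau M}$ preserves the form $\partial_u\partial_v\phi(0)=\sum_{i\le m}u_iv_i$ on $\mathbb R^n\times V$. This gives $MR\subseteq R$ and shows that $M|_V$ is skew.

The quartic Taylor term of $\phi_V$ is also preserved, so $\sum_{i,j\le m}\kappa_iM_{ij}u_i^3u_j=0$. These monomials are distinct. Hence the first $r$ rows of $M|_V$ vanish, and by skewness so do its first $r$ columns. ∎

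**Proof of Theorem 2.** Lemma 4 gives the statement about $\phi$, and Lemma 1 removes the private factors. Fix $s_0\in\mathcal S$ and put $A=Dh(s_0)$. Replace $(h,\tilde h,\psi)$ by $(A^{-1}h,A^{-1}\tilde h,\psi\circ A)$, so that $X_c(s_0)=c$.

Consider the blocks $B=\{1\},\dots,\{r\},G,R$. By Lemmas 4 and 5, the $B$-components $X_c^B$ and $Y_c^B$ of $X_c=U_c+W_c$ and $Y_c=U_c-W_c$ are analytic functions of the $B$-coordinates alone. For fixed $B$, the fields $X_c^B$ commute.

Suppose $c_B=0$. Then $X_c^B$ vanishes at $(s_0)_B$. It is invariant under the flows of the fields $X_{c'}^B$, whose values span the block at that point. So it vanishes near that point, and by analyticity everywhere. Thus $(Dh)^{-1}$ is block diagonal. We now examine the blocks.

*Block $R$.* Here $X_c^R=Y_c^R=U_c^R$. By Lemma 3 and (F4), these fields are constant, so they equal $c_R$.

*Blocks $i\le r$.* Here $X_c^i=b+w$ and $Y_c^i=b-w$, with $b$ constant and $w''=\kappa_iw$. If $c_i=0$, then $w=-b$ is constant. Since $\kappa_i\neq0$, both vanish, and $Y_c^i=0$. Taking for $c$ the $i$-th basis vector gives the formulas for $1/h_i'$ and $1/\tilde h_i'$.

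*Block $G$.* By (S4) and commutation, $X_{c'}F_c=X_cF_{c'}$. Since $\nabla F_c=X_c-Y_c$, this reads $X_{c'}\cdot Y_c=X_c\cdot Y_{c'}$. At $s_0$, it says that $D\tilde h(s_0)^{-1}$ is symmetric. We have shown that its rows outside $G$ vanish off the diagonal blocks. By symmetry, the whole matrix is block diagonal.

Now let $c_G=0$. The linear parts of $X_c^G$ and $Y_c^G$ are $M_G+\Sigma$ and $M_G-\Sigma$, with $M_G$ skew and $\Sigma$ symmetric. Since $X_c^G=0$, both matrices vanish. Thus $Y_c^G$ is constant, and it is zero at $s_0$.

Hence $(D\tilde h)^{-1}$ is block diagonal everywhere. The $G$-blocks of both inverse Jacobians are affine, by Lemmas 3 and 4. ∎

**Proof of Theorem 1.** (i) Without an exceptional component, Theorem 2 has only the block $R$. So $Dh=D\tilde h=A$ on the connected set $\mathcal S$. By (S1), $a(s)+\tilde a(t)$ then depends only on $s-t$. This gives $\nabla a(s)=-\nabla\tilde a(t)$ for all $s,t$, so the sum is affine in $s-t$.

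(ii) Since $\mathcal D$ is convex, we can write $\phi(u)=\ell_\kappa(u_1)+\phi_1(u')$, where $u'=(u_2,\dots,u_n)$. After a translation, $s_1$ ranges over an interval $(-L,L)$. Both encoders will leave the other coordinates unchanged. By Lemma 1, it suffices to solve (S1).

If $\kappa=0$, take
$$h_1=\log(2L+s_1),\qquad\tilde h_1=-\log(2L-t_1),\qquad\psi(z)=e^{z_1}+\phi_1(z').$$
Both $e^{h_1-\tilde h_1}$ and $\ell_0(s_1-t_1)$ equal $-s_1t_1$ up to offsets.

If $\kappa\ne0$, put $\lambda=\sqrt{|\kappa|}/2$. Let $T(x)=\tanh\lambda x$ if $\kappa>0$, and $T(x)=\tan\lambda x$ if $\kappa<0$. In the second case $\lambda L\le\pi/4$, because $\ell_\kappa$ is defined on $(-2L,2L)$. The addition formulas give
$$\ell_\kappa(x-y)=\ell_\kappa(x)+\ell_\kappa(y)+\tfrac4\kappa\log\big(1-\operatorname{sgn}(\kappa)\,T(x)T(y)\big)$$
whenever the right side is defined. For $\rho\ne1$ close to $1$, take
$$h_1=T^{-1}\big(\rho\,T(s_1)\big),\qquad\tilde h_1=T^{-1}\big(\rho^{-1}T(t_1)\big),\qquad\psi(z)=\ell_\kappa(z_1)+\phi_1(z').$$
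Then $T(h_1)T(\tilde h_1)=T(s_1)T(t_1)$, so (S1) holds. The cubic Taylor coefficient of $h_1$ at $0$ is $\pm\lambda^2(\rho^3-\rho)/3\ne0$. The same holds for $\tilde h_1$ with $\rho^{-1}$ in place of $\rho$, so neither map is affine. ∎

**Proof of Theorem 3.** Assumption 1(a) holds. There is no exceptional component, because $\phi(xv)=|x|^\beta\phi(v)$ while $\ell_\kappa(x)\sim x^2/2$. Apply Theorem 1(i) and put $\gamma=b-\tilde b$. Second differences remove the affine term, so for small $z$,
$$\phi(\gamma+z)+\phi(\gamma-z)-2\phi(\gamma)=2\phi(A^{-1}z).$$
Let $z$ be $x$ times the $i$-th standard basis vector. The right side is a positive multiple of $|x|^\beta$. Suppose $\gamma_i\ne0$. If $\beta=1$, the left side vanishes for small $x$. Otherwise it is asymptotic to a nonzero multiple of $x^2$. Both cases are impossible, so $\gamma=0$ and $h=\tilde h$.

By homogeneity, $\phi\circ A=\phi$ on $\mathbb R^n$. For $0<\beta<\infty$ with $\beta\ne2$, the linear maps preserving $\sum_i|u_i|^\beta$ are the signed permutations (see [15] and the proof of [1, Theorem 2]). Rescaling by the $\sigma_i$ completes the proof. ∎

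**Proof of Theorem 4.** The true latents minimize all edge losses simultaneously, so every optimum is optimal on each edge. After multiplication by $\tau_e$, Eq. (S1) holds on each edge with the same $\phi$. The coordinates of Lemma 4 are therefore common to all edges.

For a modality $\mu$, put $X_c^\mu=(Dh_\mu)^{-1}c$. Let $S_c^\mu(s)$ be the symmetric part of the upper left $m\times m$ block of $DX_c^\mu(s)$. On an edge $(\mu,\nu)$, we have $X_c^\mu=U_c+W_c$ and $X_c^\nu=U_c-W_c$. By Lemma 5, the upper left block of $DU_c$ is skew. By Lemma 4, $DW_c$ is symmetric and vanishes outside this block. Thus $S_c^\mu$ is the upper left block of $DW_c$, and $S_c^\nu=-S_c^\mu$.

If there is an odd cycle, these sign changes force $S_c^\mu=0$ on the cycle, and by connectedness at every vertex. Then $DW_c=0$ on every edge. By Lemma 3, the fields $X_c^\mu$ at each vertex are affine, with linear parts that are skew for one inner product. By (F4) they are constant, so $h_\mu$ is affine.

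If the graph is bipartite, assign the maps $h$ and $\tilde h$ from Theorem 1(ii) to its two sides. On an edge $e$, use $\psi(z)/\tau_e$ or $\psi(-z)/\tau_e$, according to its orientation. Since $\phi$ is even, every edge satisfies (S1) for its own distance, and Lemma 1 gives optimality. ∎
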